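# A Sharp Noise-Induced Barren Plateau for Training with Rényi Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Kieferová, Ortiz Marrero and Wiebe proposed training quantum neural networks with the maximal Rényi divergence of order two, an unbounded loss to which the usual barren plateau theorems do not apply. They left open whether this advantage survives noise. We show that it is lost at logarithmic depth under Markovian single-qubit Pauli noise. Consider $n$ qubits, at most a fixed fraction of them visible, and $L$ rounds of noise with contraction factor $q<1$, separated by arbitrary unitaries. We prove that the largest partial derivative of the forward divergence, over all such networks and all full-rank targets, is $2\sinh((b+o(1))nq^L)$ as $n\to\infty$ and $q^L\to0$. Here $b$ is an explicit function of the visible fraction. For the reverse divergence, $b$ is replaced by $2b$. The sharp constant comes from a quantum form of Mrs. Gerber's lemma. It shows that, at every depth, no circuit subject to this noise produces less entropy than the idle circuit on the best product input.

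## Introduction

The gradients of many quantum neural networks (QNNs) vanish as the network grows, a phenomenon known as a barren plateau [1]. Noise is one cause. Unital noise drives the output of a circuit towards the maximally mixed state [2, 3], and Wang et al. [4] showed that this flattens every loss given by a bounded observable. Later work treats other noise models [5, 6], concentration of measurement outcomes [7], and nonlinear functions of expectation values [8].

Kieferová, Ortiz Marrero and Wiebe [9] suggested avoiding barren plateaus with the loss $\ln\operatorname{Tr}(\rho^2\sigma^{-1})$, or its reverse, where $\rho$ is the target and $\sigma$ is the model. They observed that the argument of [4] does not cover these losses, and asked whether their training is robust to noise. The losses depend on the relative sizes of exponentially small eigenvalues of $\sigma$. A trace-distance estimate controls such eigenvalues only when the depth is linear in the number of qubits.

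Here we determine how much an unbounded loss can gain under Markovian Pauli noise. Bounded losses are flat beyond depth $\frac12\log_{1/q}n$. We show that both Rényi losses are flat beyond depth $\log_{1/q}n$, for every target and every value of the weights. We also construct networks whose gradients stay large up to this depth and match our bound to its leading constant.

The proof has two parts. The first bounds relative error by hypercontractivity, a standard method for Markov chains [10]. With the known quantum inequalities [11, 12, 13], it gives the right order of magnitude, but it loses a constant while the state is nearly pure. The second part removes this loss by an exact entropy inequality.

The classical case of that inequality is Mrs. Gerber's lemma of Wyner and Ziv [14]. The closest quantum results we know are the linear entropy contraction of [3] and Beigi's nonlinear logarithmic Sobolev inequality of order two [15], whose classical counterparts are treated in [16]. We know of no earlier proof of the exact entropy bound for entangled inputs. Our proof combines Frenkel's integral formula [17] with a measurement in an unbiased basis, a device from King's additivity theorem [18].

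## 1 Preliminaries

Logarithms are natural, $S$ is the von Neumann entropy, and $D$ is the quantum relative entropy. The entropy deficit of an $n$-qubit state is $J(\sigma)=n\ln2-S(\sigma)$. A qubit with Bloch vector of length $x$ has deficit

$$
\varphi(x)=\frac{(1+x)\ln(1+x)+(1-x)\ln(1-x)}2=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)} .
$$

This function increases from $0$ to $\ln2$ on $[0,1]$, and $\varphi'=\operatorname{artanh}$.

### 1.1 Noisy Unitary Quantum Neural Networks

Each qubit undergoes Pauli noise with generator

$$
\mathcal L(A)=\sum_{P\in\{X,Y,Z\}}\gamma_P(PAP-A),\qquad\gamma_P\ge0 .
$$

We assume that at least two rates are positive, and choose the unit of time so that the two smallest rates sum to $1/2$. The slowest component of the Bloch vector then decays as $e^{-\tau}$. We label the axes so that it is the $Z$ component. Depolarizing noise has $\gamma_X=\gamma_Y=\gamma_Z=1/4$.

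Write $\mathcal N_\tau=(e^{\tau\mathcal L})^{\otimes n}$. For $\tau>0$ every Pauli error has positive probability, so the output of $\mathcal N_\tau$ is positive definite.

**Definition 1.1.** A *noisy evolution of duration $\tau$* is a finite composition of unital channels on $n$ qubits and channels $\mathcal N_{\tau_j}$ with $\sum_j\tau_j=\tau$.

A *noisy network of depth $L$* applies to a fixed input state a noisy evolution with $L$ rounds of noise, each of duration $\ln(1/q)$, where $0<q<1$. Between the rounds it may apply fixed unital channels and trained gates $e^{-iH_k\theta_k}$. As in [9], each $H_k$ is Hermitian and unitary, and each weight $\theta_k$ occurs once.

Gates may act on any number of qubits, and may also precede the first round or follow the last. No fresh qubits are supplied. We write $\lambda=q^L$ and $n=n_v+n_h$, with $n_v\ge1$ visible and $n_h$ hidden qubits. The model state is $\sigma_v=\operatorname{Tr}_h\sigma$, where $\sigma$ is the output.

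### 1.2 Losses and Barren Plateaus

For a full-rank target $\rho$ on the visible qubits, the forward and reverse losses of [9] are

$$
\widetilde D_2(\rho\|\sigma_v)=\ln\operatorname{Tr}(\rho^2\sigma_v^{-1}),\qquad
\widetilde D_2(\sigma_v\|\rho)=\ln\operatorname{Tr}(\sigma_v^2\rho^{-1}).
$$

For comparison, consider a bounded loss $\operatorname{Tr}(M\sigma_v)$. The known entropy bound is $J(\sigma)\le\lambda^2n\ln2$ [3]. Pinsker's inequality and the parameter-shift rule then give

$$
|\partial_{\theta_k}\operatorname{Tr}(M\sigma_v)|\le2\|M\|\,\lambda\sqrt{2n\ln2}. \tag{1}
$$

This is the mechanism behind the noise-induced barren plateau of [4].

## 2 Entropy of a Noisy Network

Our first result says that neither entanglement nor intermediate gates can slow the growth of entropy below its rate for independent qubits.

**Theorem 1** (Quantum Mrs. Gerber's lemma, proof in Supplementary Material A). *Let $\Phi$ be a noisy evolution of duration $\tau$. For every $n$-qubit state $\sigma$ and every $x\in[0,1]$,*

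$$
J(\sigma)\le n\varphi(x)\quad\Longrightarrow\quad J(\Phi(\sigma))\le n\varphi(e^{-\tau}x).
$$

*Equality holds for $\Phi=\mathcal N_\tau$ and $\sigma=((I+xZ)/2)^{\otimes n}$.*

In particular, the largest deficit of a network of depth $L$ is exactly $n\varphi(q^L)$. This holds for every $n$, $L$ and $q$.

To control the Rényi losses we need the extreme eigenvalues of $\sigma_v$. For a visible fraction $\nu\in(0,1]$, define $b_\nu$ by

$$
\varphi(b_\nu)=\nu\ln2 .
$$

Thus $b_1=1$, and $b_{1/2}\approx0.78$ corresponds to equal numbers of visible and hidden units.

**Theorem 2** (Convergence in relative error, proof in Supplementary Material B). *Every noisy network satisfies*

$$
e^{-a}I\preceq2^{n_v}\sigma_v\preceq e^aI \tag{2}
$$

*for all values of its weights, with either of the following choices of $a$.*

1. *If $n\lambda^2<n_v$, one may take*
$$
a=\frac{2\ln2\cdot\lambda\sqrt{nn_v}}{1-\lambda\sqrt{n/n_v}} .
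$$
2. *For every $\nu\in(0,1]$ and $\epsilon>0$ there is $\lambda_0>0$, depending only on $\nu$ and $\epsilon$, such that if $n_v\le\nu n$ and $\lambda\le\lambda_0$, one may take*
$$
a=(b_\nu+\epsilon)\,n\lambda .
$$

Part 1 needs only hypercontractivity. Part 2 uses Theorem 1, and it is uniform in $n$, so $n\lambda$ need not be small.

## 3 Barren Plateaus for the Rényi 2-divergence under Noise

**Theorem 3** (Gradient bounds, proof in Supplementary Material C). *Let $a$ be as in either part of Theorem 2. For every full-rank target $\rho$, all weights and every $k$,*

$$
|\partial_{\theta_k}\widetilde D_2(\rho\|\sigma_v)|\le2\sinh a,\qquad
|\partial_{\theta_k}\widetilde D_2(\sigma_v\|\rho)|\le2\sinh2a .
$$

*The two losses differ from their values at $\sigma_v=I/2^{n_v}$ by at most $a$ and $2a$, respectively.*

The bounds do not depend on the condition number of $\rho$, so lowering the temperature of the target does not help. They hold throughout the landscape, so neither does a better initialization.

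**Theorem 4** (Matching networks, proof in Supplementary Material D). *Fix $\nu\in(0,1]$ and $0<\epsilon<b_\nu$, and let $n$ be sufficiently large in terms of $\nu$ and $\epsilon$. Put $a'=(b_\nu-\epsilon)n\lambda$. For every choice of noise rates, $q$ and $L\ge1$, there is a noisy network with unitary gates, $n_v=\lfloor\nu n\rfloor$ and one weight $\theta$, such that each of the inequalities*

$$
|\partial_\theta\widetilde D_2(\rho\|\sigma_v)|\ge2\sinh a',\qquad
|\partial_\theta\widetilde D_2(\sigma_v\|\rho)|\ge2\sinh2a'
$$

*holds for some $\theta$ and some full-rank product thermal state $\rho$. For this network, (2) fails with $a=a'$.*

Together these theorems determine the largest possible partial derivatives over networks with $n_v\le\nu n$. As $n\to\infty$ and $q^L\to0$, they are

$$
2\sinh\big((b_\nu+o(1))nq^L\big)\quad\text{(forward)},\qquad
2\sinh\big((2b_\nu+o(1))nq^L\big)\quad\text{(reverse)}.
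$$

For fixed $q$ and $\nu$ there is therefore a threshold at $L_*=\log_{1/q}n$. If $L_*-L\to\infty$, the largest gradient diverges. If $L-L_*\to\infty$, all gradients tend to zero, exponentially in $L-L_*$. By (1), losses with $\|M\|\le1$ are already flat beyond $L_*/2$. The Rényi losses thus escape the bound of [4] over a range of depths, and this range ends at $L_*$.

## 4 Application: Learning Thermal States

The main application in [9] is to learn $\rho_\beta=e^{-\beta H}/\operatorname{Tr}e^{-\beta H}$ with the reverse loss. Theorem 1 limits the attainable loss at every depth, including depths below $L_*$. The comparison with a hotter Gibbs state follows the approach of [19].

**Corollary 4.1.** *Suppose that $0<\beta_*\le\beta$ and $n_v\ln2-S(\rho_{\beta_*})=n\varphi(q^L)$. Then every noisy network of depth $L$ satisfies*

$$
\widetilde D_2(\sigma_v\|\rho_\beta)\ge D(\sigma_v\|\rho_\beta)\ge D(\rho_{\beta_*}\|\rho_\beta).
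$$

*The second inequality is an equality for $n_h=0$, $H=-\sum_iZ_i$ and the idle network with input $|0^n\rangle$.*

*Proof.* The first inequality is standard. Put $\delta_S=S(\sigma_v)-S(\rho_{\beta_*})$ and $\delta_E=\operatorname{Tr}H(\sigma_v-\rho_{\beta_*})$. A partial trace does not increase the deficit, so Theorem 1 gives $\delta_S\ge0$. Also $\beta_*\delta_E-\delta_S=D(\sigma_v\|\rho_{\beta_*})\ge0$, so $\delta_E\ge0$. Hence

$$
D(\sigma_v\|\rho_\beta)-D(\rho_{\beta_*}\|\rho_\beta)=\beta\delta_E-\delta_S\ge0 .
$$

In the stated example $\sigma_v=\rho_{\beta_*}$. ∎

## 5 Conclusion

Under Markovian Pauli noise, the losses of [9] become flat at depth $\log_{1/q}n$, twice the depth that suffices for bounded losses. No choice of gates, target or initialization delays this further.

Unitality of the noise cannot be dropped. Apply amplitude damping with survival probability $\lambda\in(0,1)$ to $\cos\theta|0\rangle+\sin\theta|1\rangle$. The output has determinant $\lambda(1-\lambda)\sin^4\theta$. For $\rho=I/2$ the forward loss therefore has derivative $-4\cot\theta$ at every depth, while the derivatives of bounded losses are $O(\sqrt\lambda)$. We do not determine what happens for typical networks under such noise.

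Two other questions remain. First, the network in Theorem 4 uses a gate on all $n$ qubits, and individual derivatives may be smaller if each layer consists of local gates. Second, our eigenvalue bounds are sharp only to first order in $\lambda$. We conjecture that $(1-\lambda)^nI\preceq2^n\sigma\preceq(1+\lambda)^nI$ for every noisy network, which would make the idle circuit exactly extremal here as well.

# Supplementary Material

## A Proof of Theorem 1: Entropy Production

We also prove a version for Rényi orders slightly above one, which Theorem 2 requires. For $p>0$ let

$$
J_p(\sigma)=n\ln2+\frac{\ln\operatorname{Tr}\sigma^p}{p-1},\qquad J_1=J .
$$

This quantity is nondecreasing in $p$. A unital channel does not increase it, because the output is majorized by the input.

For positive definite states and $0<t<1$, put

$$
T_t(\alpha\|\alpha')=\frac{1-\operatorname{Tr}(\alpha^{1-t}\alpha'^{\,t})}{t},\qquad T_0=D .
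$$

These divergences are nonnegative and satisfy the data processing inequality. We use Frenkel's formula [17] in the form given in [20]: for states $\alpha,\alpha'$,

$$
D(\alpha\|\alpha')=\int_1^\infty\left(\frac{\operatorname{Tr}(\alpha-y\alpha')_+}{y}+\frac{\operatorname{Tr}(\alpha'-y\alpha)_+}{y^2}\right)dy . \tag{3}
$$

The same formula holds for classical probability densities.

Define $g$ on $[0,\ln2)$ by $g(\varphi(x))=2x\operatorname{artanh}x$. With $x=\tanh u$ we have $g'(\varphi(x))=2+\sinh(2u)/u$. Hence $g$ is increasing and convex, and $g(c)\ge4c$.

**Lemma A.1.** *Let $\omega$ be a positive definite state, let $P$ be a Hermitian unitary, and put $\bar\omega=(\omega+P\omega P)/2$ and $c=D(\omega\|\bar\omega)$. Then $c<\ln2$ and*

$$
T_0(\omega\|P\omega P)\ge g(c). \tag{4}
$$

*For $0<t<1$, $0<z<1$ and $\kappa=\varphi(z)/\ln2$,*

$$
T_t(\omega\|P\omega P)\ge g(\kappa c)-\frac{2t}{1-z}. \tag{5}
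$$

*Proof.* Let $O=\omega-\bar\omega$, so that $POP=-O$ and $\operatorname{Tr}O=0$. The function $k(y)=\|O-y\bar\omega\|_1$ is convex, and conjugation by $P$ shows that it is even. Since $\bar\omega\pm O\succ0$, there is $y_0<1$ such that $k(y)=|y|$ for $|y|\ge y_0$.

Half the distributional second derivative of $k$ is therefore the law of a symmetric random variable $\xi\in[-y_0,y_0]$, and $k(y)=\mathbb E|\xi-y|$. By homogeneity and $\operatorname{Tr}O=\mathbb E\xi=0$,

$$
\operatorname{Tr}(r\bar\omega+r'O)_+=\mathbb E(r+r'\xi)_+\qquad\text{for all real }r,r' .
$$

Put $\omega_z=\bar\omega+zO$ for $|z|\le1$. By (3), relative entropies between these states equal those between the classical densities $1+z\xi$. Using the symmetry of $\xi$, we obtain for $0<z\le1$

$$
c=\mathbb E\varphi(|\xi|)<\ln2,\qquad
D(\omega_z\|\omega_{-z})=\mathbb E\,g(\varphi(z|\xi|))\ge g\big(\mathbb E\varphi(z|\xi|)\big). \tag{6}
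$$

The case $z=1$ proves (4).

The power series of $\varphi$ has nonnegative coefficients, so $y\mapsto\ln\varphi(e^y)$ is convex on $(-\infty,0]$. This gives $\varphi(zx)\varphi(1)\ge\varphi(z)\varphi(x)$. Thus (6) implies $D(\omega_z\|\omega_{-z})\ge g(\kappa c)$.

Now let $z<1$. Write $\omega_z=\sum_ja_j|e_j\rangle\langle e_j|$ and $\omega_{-z}=\sum_ka'_k|e'_k\rangle\langle e'_k|$. Let $\ell$ take the value $\ln(a_j/a'_k)$ with probability $a_j|\langle e_j|e'_k\rangle|^2$. Then

$$
\mathbb E\ell=D(\omega_z\|\omega_{-z}),\qquad
\mathbb Ee^{-\ell}=1,\qquad
\mathbb Ee^{\ell}=\operatorname{Tr}(\omega_z^2\omega_{-z}^{-1})\le\frac{1+z}{1-z},
$$

where the last step uses $\omega_z\preceq\frac{1+z}{1-z}\omega_{-z}$. Since $e^{-t\ell}\le1-t\ell+t^2e^{|\ell|}$,

$$
T_t(\omega_z\|\omega_{-z})=\frac{1-\mathbb Ee^{-t\ell}}t\ge g(\kappa c)-\frac{2t}{1-z}.
$$

The channel that applies $P$ with probability $(1-z)/2$ maps $(\omega,P\omega P)$ to $(\omega_z,\omega_{-z})$. Data processing gives (5). ∎

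For a positive definite $n$-qubit state define

$$
\mathcal E_t(\omega)=\sum_{i=1}^n\sum_{P\in\{X,Y,Z\}}\gamma_P\,T_t(\omega\|P_i\omega P_i).
$$

**Lemma A.2.** *Let $G(c)$ denote the right side of (4) if $t=0$, and of (5) if $0<t<1$. Then*

$$
\mathcal E_t(\omega)\ge\frac n2\,G\!\left(\frac{J(\omega)}n\right).
$$

*Proof.* We use induction on $n$. For a unit vector $u\in\mathbb R^3$, let $P_u=u\cdot(X,Y,Z)$ act on the first qubit. Since $f(P_u\omega P_u)=P_uf(\omega)P_u$ for every function $f$, there is a real symmetric matrix $M\succeq0$ with

$$
T_t(\omega\|P_u\omega P_u)=u^{\mathsf T}Mu .
$$

Let $m_1\le m_2\le m_3$ be its eigenvalues, with orthonormal eigenvectors $u_1,u_2,u_3$. Then $M\succeq m_2(I-u_1u_1^{\mathsf T})$. The first qubit therefore contributes to $\mathcal E_t(\omega)$ the amount

$$
\sum_P\gamma_PM_{PP}\ge m_2\Big(\sum_P\gamma_P-\max_P\gamma_P\Big)=\frac{m_2}2 .
$$

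Choose a unit vector $u$ in the span of $u_1,u_2$ that is orthogonal to the Bloch vector of the first qubit. Then $u^{\mathsf T}Mu\le m_2$, and a measurement of $P_u$ has two equally likely outcomes. Hence

$$
\bar\omega=\frac{\omega+P_u\omega P_u}2=\frac12\sum_\pm|\pm u\rangle\langle\pm u|\otimes\omega^\pm
$$

for positive definite states $\omega^\pm$ on $n-1$ qubits. With $c=D(\omega\|\bar\omega)=S(\bar\omega)-S(\omega)$, this gives

$$
J(\omega)=c+\tfrac12J(\omega^+)+\tfrac12J(\omega^-). \tag{7}
$$

By Lemma A.1, the first qubit contributes at least $G(c)/2$. This settles $n=1$.

For $i>1$, the measurement commutes with $P_i$. Data processing gives

$$
T_t(\omega\|P_i\omega P_i)\ge T_t(\bar\omega\|P_i\bar\omega P_i)=\frac12\sum_\pm T_t(\omega^\pm\|P_i\omega^\pm P_i).
$$

The induction hypothesis, the convexity of $G$ and (7) now yield

$$
\mathcal E_t(\omega)\ge\frac12G(c)+\frac{n-1}4\sum_\pm G\!\left(\frac{J(\omega^\pm)}{n-1}\right)\ge\frac n2G\!\left(\frac{J(\omega)}n\right). \qquad∎
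$$

*Proof of Theorem 1.* In the interior of a noise interval the state $\sigma$ is positive definite, and $\dot\sigma=\sum_{i,P}\gamma_P(P_i\sigma P_i-\sigma)$. Differentiation gives, for $p\ge1$,

$$
\frac{d}{d\tau}J_p(\sigma)=-\mathcal E_t(\omega),\qquad
\omega=\frac{\sigma^p}{\operatorname{Tr}\sigma^p},\qquad t=\frac{p-1}p . \tag{8}
$$

Take $p=1$ and define $x(\tau)$ by $J(\sigma)=n\varphi(x(\tau))$. Wherever $x>0$, Lemma A.2 gives

$$
n\,\dot x\operatorname{artanh}x\le-n\,x\operatorname{artanh}x ,
$$

so $\dot x\le-x$. The function $x$ is continuous on each closed noise interval, and unital channels cannot increase it. Thus $x(\tau)\le e^{-\tau}x(0)$. The equality case is immediate. ∎

**Lemma A.3.** *For every $\tau>0$, $x_0\in[0,1]$ and $\epsilon>0$ there is $\eta>0$, depending only on these three numbers, with the following property. For all $n$, all $1\le p\le1+\eta$ and every noisy evolution $\Phi$ of duration $\tau$,*

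$$
J_p(\sigma)\le n\varphi(x_0)\quad\Longrightarrow\quad J_p(\Phi(\sigma))\le n\big(\varphi(e^{-\tau}x_0)+\epsilon\big).
$$

*Proof.* The case $p=1$ is Theorem 1, so let $p>1$. Fix $\delta\in(0,1)$, choose $z$ so that $\kappa=1-\delta$, and set $\eta=\delta^3(1-z)$. In (8) we have $t\le\eta$ and

$$
J(\omega)\ge J_{1/p}(\omega)=J_p(\sigma).
$$

Define $x$ along the evolution by $\varphi(x)=\kappa J_p(\sigma)/n$. It is nonincreasing and starts at a value at most $x_0$. During a noise interval in which $x\ge\delta$, Lemma A.2 and the monotonicity of $G$ give

$$
\dot x\operatorname{artanh}x\le-\kappa\big(x\operatorname{artanh}x-\delta^3\big)\le-(1-\delta)^2x\operatorname{artanh}x .
$$

Consequently

$$
\frac{J_p(\Phi(\sigma))}n\le\frac1{1-\delta}\,\varphi\Big(\max\big\{\delta,\ e^{-(1-\delta)^2\tau}x_0\big\}\Big).
$$

The right side tends to $\varphi(e^{-\tau}x_0)$ as $\delta\to0$. ∎

## B Proof of Theorem 2: Convergence in Relative Error

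In this section $\|F\|_p=(2^{-n}\operatorname{Tr}F^p)^{1/p}$ for $F\succ0$ and real $p$, with the value at $p=0$ defined by continuity. By majorization, a unital channel does not increase this quantity for $p\ge1$ and does not decrease it for $p\le1$. For a state $\alpha$ and $p>0$,

$$
\ln\|2^n\alpha\|_p=\frac{p-1}pJ_p(\alpha). \tag{9}
$$

King's theorem [11] applies to tensor products of self-adjoint semigroups of unital qubit channels with spectral gap one. For our noise it states that

$$
\|\mathcal N_\tau(F)\|_r\le\|F\|_p\qquad\text{if }1<p\le r\text{ and }r-1\le e^{2\tau}(p-1). \tag{10}
$$

**Lemma B.1.** *Let $\Phi$ be a noisy evolution of duration $\tau>0$, let $\alpha_1,\alpha_2$ be states, and let $\eta_1,\eta_2\in(0,1)$ satisfy $\eta_1\eta_2=e^{-2\tau}$. Then*

$$
\left|\ln\big(2^n\operatorname{Tr}[\alpha_2\Phi(\alpha_1)]\big)\right|\le\sum_{j=1,2}\frac{\eta_j}{1-\eta_j}\,J_{1+\eta_j}(\alpha_j).
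$$

*Proof.* By continuity we may assume that $F_j=2^n\alpha_j$ is positive definite. Applying (10) to each noise interval gives $\|\Phi(F_1)\|_{1+1/\eta_2}\le\|F_1\|_{1+\eta_1}$. By Hölder's inequality,

$$
2^n\operatorname{Tr}[\alpha_2\Phi(\alpha_1)]\le\|F_1\|_{1+\eta_1}\|F_2\|_{1+\eta_2}.
$$

With (9), this proves the upper bound on the logarithm.

The lower bound uses reverse hypercontractivity [12, 13]. We include the usual derivation to fix the constant. Let $F$ be the image of $F_1$ at time $\tau'$, and put $p=1-\eta_1e^{2\tau'}$. For $p\ne0$, set $s=1/p$ and $\omega=F^p/\operatorname{Tr}F^p$. During a noise interval,

$$
\frac{d}{d\tau'}\ln\|F\|_p=-2s(s-1)J(\omega)+\sum_{i,P}\gamma_P\big(\operatorname{Tr}[\omega^{1-s}P_i\omega^sP_i]-1\big). \tag{11}
$$

Here $s\notin[0,1]$. For such $s$ and all $y,y'>0$,

$$
y^sy'^{\,1-s}+y^{1-s}y'^{\,s}-y-y'\ge s(s-1)(y-y')\ln(y/y').
$$

Indeed, with $y/y'=e^{2u}$ this reads $\sinh(su)\sinh((s-1)u)\ge s(s-1)\,u\sinh u$. By symmetry we may take $s>1$ and $u\ge0$. It then follows from $\sinh(su)\ge s\sinh u$ and $\sinh((s-1)u)\ge(s-1)u$.

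Apply this inequality to each pair of eigenvalues of $\omega$, with weight $\frac12|(P_i)_{jk}|^2$ in its eigenbasis. The sum in (11) is then at least $s(s-1)\mathcal E_0(\omega)$. Lemma A.2 and $g(c)\ge4c$ give $\mathcal E_0(\omega)\ge2J(\omega)$, so (11) is nonnegative.

By continuity at $p=0$ and monotonicity under unital channels, $\|\Phi(F_1)\|_{1-1/\eta_2}\ge\|F_1\|_{1-\eta_1}$. The reverse Hölder inequality now gives

$$
2^n\operatorname{Tr}[\alpha_2\Phi(\alpha_1)]\ge\|F_1\|_{1-\eta_1}\|F_2\|_{1-\eta_2}.
$$

Equation (9) and $J_{1-\eta}\le J_{1+\eta}$ finish the proof. ∎

*Proof of Theorem 2.* Write the output as $\Phi(\sigma_0)$, where $\Phi$ has duration $\ln(1/\lambda)$. For a unit vector $\psi$ on the visible qubits, put $\chi=|\psi\rangle\langle\psi|\otimes I/2^{n_h}$. We must show that $|R|\le a$, where

$$
R=\ln\big(2^{n_v}\langle\psi|\sigma_v|\psi\rangle\big)=\ln\big(2^n\operatorname{Tr}[\chi\Phi(\sigma_0)]\big).
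$$

For every $p$ we have $J_p(\sigma_0)\le n\ln2$ and $J_p(\chi)=n_v\ln2$.

For part 1, apply Lemma B.1 with $\eta_1=\lambda\sqrt{n_v/n}$ and $\eta_2=\lambda\sqrt{n/n_v}$, noting that $\eta_1\le\eta_2<1$.

For part 2, write $b=b_\nu$ and fix $\delta\in(0,1)$. Choose $w\in(0,1)$ so that $\varphi(x)\le(\frac12+\delta)x^2$ on $[0,w]$. If $\lambda<w^2$, we can split noise intervals to write $\Phi=\Phi_3\Phi_2\Phi_1$, where $\Phi_1$ and $\Phi_3$ each have duration $\ln(1/w)$. The adjoint $\Phi_3^\dagger$ is a noisy evolution of the same duration. Set

$$
\alpha_1=\Phi_1(\sigma_0),\qquad\alpha_2=\Phi_3^\dagger(\chi).
$$

We have $J_p(\sigma_0)\le n\varphi(1)$ and $J_p(\chi)\le n\varphi(b)$. Lemma A.3, with tolerance $\delta b^2w^2$, gives $\eta>0$ such that for $1\le p\le1+\eta$,

$$
J_p(\alpha_1)\le(\tfrac12+2\delta)\,nw^2,\qquad
J_p(\alpha_2)\le(\tfrac12+2\delta)\,nb^2w^2 .
$$

The middle evolution $\Phi_2$ has duration $\ln(w^2/\lambda)$. Apply Lemma B.1 to it with

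$$
\eta_1=\frac{b\lambda}{w^2},\qquad\eta_2=\frac{\lambda}{bw^2}.
$$

If $\lambda\le\lambda_0:=bw^2\min\{\eta,\delta\}$, then $\lambda<w^2$ and $\eta_1\le\eta_2\le\min\{\eta,\delta\}$. Hence

$$
|R|\le\frac{1+4\delta}{1-\delta}\,b\,n\lambda .
$$

Choose $\delta$ so that the right side is at most $(b+\epsilon)n\lambda$. The resulting $\lambda_0$ depends only on $\nu$ and $\epsilon$. ∎

## C Proof of Theorem 3: Gradient Bounds

For $A,B>0$, the arithmetic–geometric mean inequality gives

$$
\max_\theta\left|\partial_\theta\ln(A\cos^2\theta+B\sin^2\theta)\right|=\frac{|A-B|}{\sqrt{AB}}=2\sinh\left|\tfrac12\ln\frac AB\right|, \tag{12}
$$

with the maximum attained at $\tan^2\theta=A/B$.

Put $F=2^{n_v}\sigma_v$ and $F'=\partial_{\theta_k}F$. Since $H_k^2=I$, the function $\langle\psi|F|\psi\rangle$ is a linear combination of $1$, $\cos2\theta_k$ and $\sin2\theta_k$ for each unit vector $\psi$. After a shift of $\theta_k$ it has the form $A\cos^2\theta_k+B\sin^2\theta_k$. Because (2) holds for all weights, $A,B\in[e^{-a},e^a]$. Thus (12) gives

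$$
\pm F'\preceq2\sinh(a)\,F . \tag{13}
$$

For the forward loss, $\partial_{\theta_k}F^{-1}=-F^{-1}F'F^{-1}$. Hence $\pm\partial_{\theta_k}F^{-1}\preceq2\sinh(a)F^{-1}$. Taking the trace against $\rho^2$ proves the first bound.

For the reverse loss, fix $\psi$ and put $\phi=F\psi$. By (13) and Cauchy–Schwarz,

$$
\begin{aligned}
\left|\partial_{\theta_k}\langle\psi|F^2|\psi\rangle\right|
&\le2|\langle\phi|F'|\psi\rangle|\\
&\le4\sinh(a)\sqrt{\langle\phi|F|\phi\rangle\langle\phi|F^{-1}|\phi\rangle}\\
&\le2\sinh(a)\,\langle\phi|(F+F^{-1})|\phi\rangle\\
&\le2\sinh(2a)\,\langle\psi|F^2|\psi\rangle .
\end{aligned}
$$

The last line uses $F+F^{-1}\preceq2\cosh(a)I$. Summing over the spectral decomposition of $\rho^{-1}$ proves the second bound.

The claims about the values of the losses follow from $e^{-a}I\preceq F^{-1}\preceq e^aI$ and $e^{-2a}I\preceq F^2\preceq e^{2a}I$. ∎

## D Proof of Theorem 4: Matching Networks

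Label the computational basis by strings $x\in\{\pm1\}^n$ of $Z$ eigenvalues, and put $b'=b_\nu-\epsilon/2$. By Stirling's formula, the number of strings with $\sum_ix_i\ge b'n$ is $2^ne^{-n\varphi(b')+o(n)}$. Since $\varphi(b')<\nu\ln2$, for large $n$ we can choose a set $\mathcal B$ of exactly $2^{n_h}$ such strings. The sets $\mathcal B$ and $-\mathcal B$ are disjoint because $b'>0$.

The network has three stages.

1. Start from $|0^n\rangle$ and idle for $L$ rounds of noise. The state is diagonal, with probabilities $2^{-n}\prod_i(1+\lambda x_i)$.
2. Permute the basis so that $\mathcal B$ maps onto the strings with visible part $00\cdots0$, and $-\mathcal B$ onto those with visible part $10\cdots0$.
3. Apply $e^{-iY\theta}$ to the first visible qubit.

After the second stage, $F=2^{n_v}\sigma_v$ is diagonal. Its entries at the two chosen visible strings are

$$
A=\frac1{|\mathcal B|}\sum_{x\in\mathcal B}\prod_i(1+\lambda x_i),\qquad
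B=\frac1{|\mathcal B|}\sum_{x\in\mathcal B}\prod_i(1-\lambda x_i).
$$

Corresponding terms have ratio $\exp(2\operatorname{artanh}(\lambda)\sum_ix_i)$. Therefore

$$
\tfrac12\ln(A/B)\ge b'n\lambda>a' .
$$

Both $A$ and $B$ remain eigenvalues of $F$ after the third stage, so (2) fails with $a=a'$. Moreover, for every integer $k$,

$$
\langle0^{n_v}|F^k|0^{n_v}\rangle=A^k\cos^2\theta+B^k\sin^2\theta .
$$

By (12), for $k\ne0$ the logarithm of this expression has a derivative of absolute value strictly greater than $2\sinh(|k|a')$ at some $\theta$.

For the forward loss, take $k=-1$ and $\rho\propto\exp(\beta\sum_iZ_i)$. As $\beta\to\infty$, the state $\rho^2/\operatorname{Tr}\rho^2$ tends to $|0^{n_v}\rangle\langle0^{n_v}|$. For the reverse loss, take $k=2$ and $\rho\propto\exp(-\beta\sum_iZ_i)$, so that $\rho^{-1}/\operatorname{Tr}\rho^{-1}$ has the same limit. Since $F\succ0$, in each case the derivative of the loss converges to the derivative just computed. A sufficiently large finite $\beta$ gives the stated inequalities. ∎
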